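\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof. }}{\hfill\rule{2mm}{2mm}\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}

\title{Sampling from Log-determinant Densities and Free-Fermion States\\ through Stochastic Chebyshev Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

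\begin{document}
\maketitle

\begin{abstract}
Posteriors of Gaussian graphical models and distributions of fermionic systems contain a power of a large determinant. Stochastic Chebyshev expansions estimate a log-determinant cheaply, but with an error that grows with the dimension and is too large for a Metropolis test. We prove that accurate sampling is nevertheless almost as cheap as this estimate. Consider a distribution proportional to $|\det A(x)|^\beta\nu(dx)$, where $\beta$ is any real number and $A(x)$ depends affinely on many bounded parameters through factors of bounded norm. Suppose that it satisfies a log-Sobolev inequality and that Gaussian tilts of $\nu$ can be sampled, which for a product measure takes only scalar draws. Then a version of L\"uscher's multiboson algorithm reaches total variation error $\varepsilon$ without a warm start, using a number of matrix-vector products that is polylogarithmic in the dimensions and in $1/\varepsilon$. The number is polynomial in $|\beta|$, the condition number, the log-Sobolev constant and the rank per parameter. This gives a nearly linear-time sampler for $G$-Wishart posteriors on bounded-degree graphs when they concentrate on well-conditioned matrices. It also shows that the measurement outcomes of every fermionic Gaussian state can be sampled with polylogarithmically many linear solves. In particular, matchgate circuits with a constant rate of readout noise can be sampled in time nearly linear in their size.
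\end{abstract}

\section{Introduction}

A log-determinant is often wanted because it is a term in the logarithm of a probability density. The posterior of the precision matrix $\Theta$ of a Gaussian Markov random field (GMRF) contains a factor $(\det\Theta)^{1/2}$ for each observation \cite{rue,roverato}. Integrating out the fermions of a lattice model leaves a power of a determinant \cite{duane,luscher}. The outcome probabilities of a free-fermion circuit are Pfaffians, that is, square roots of determinants \cite{valiant,terhal,bravyi}. In these problems the number of random variables is comparable to the dimension $d$ of the matrix, and the task is to draw a sample.

Han, Malioutov and Shin \cite{han15} combined Chebyshev expansions with Hutchinson's trace estimator \cite{hutchinson}. For a well-conditioned matrix they obtain the log-determinant to within $\varepsilon d$ from a number of matrix-vector products independent of $d$, and they use it to fit GMRFs with one or two parameters. Sampling appears to need much more. A Metropolis test needs log-density differences to within $O(1)$, while one probe typically has variance of order $d$. This leads to order $d$ probes, enough to read the whole matrix. Indeed, computing $|\det A|$ for a general matrix takes $\Omega(d/\log d)$ products even with quantum queries \cite{childs}. This paper asks whether an accurate sample can be drawn at roughly the price of the crude estimate.

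\vspace{0.1in}
\noindent{\bf Contribution.} We show that it can, whenever the target satisfies a log-Sobolev inequality and its determinant-free part is easy to sample under Gaussian tilts. Theorem~\ref{thm:main} treats densities $\exp(\tr f(J(x)))$, where $f$ is analytic and $J(x)$ is a normalized affine family of Hermitian matrices. Theorem~\ref{thm:det} treats $|\det A(x)|^\beta$ for any real $\beta$ and well-conditioned, possibly non-symmetric $A(x)$. With the other parameters fixed, the number of products is polylogarithmic in the matrix dimension, the number of variables and $1/\varepsilon$. Neither log-concavity nor a warm start is assumed.

We give two applications in which we verify the log-Sobolev inequality. The first is Bayesian inference for a GMRF in which every edge has its own parameter. On any bounded-degree graph, a $G$-Wishart posterior that concentrates on well-conditioned matrices can be sampled in nearly linear time (Corollary~\ref{cor:gmrf}). The second is the Pfaffian distribution obtained by measuring a fermionic Gaussian state on $d$ modes. With no assumption on the state, it can be sampled with polylogarithmically many linear solves. If the covariance matrix has norm at most $1-\eta$, the number of matrix-vector products needed is $\min\{d,1/\eta\}$ up to logarithmic factors, and we prove both bounds (Theorem~\ref{thm:pf}). All costs are counted in exact arithmetic, after the zeros of one scalar polynomial have been computed.

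\vspace{0.1in}
\noindent{\bf Related work.} The algorithmic idea is old. L\"uscher \cite{luscher} replaced a fermion determinant by the reciprocal determinant of a polynomial and introduced one Gaussian field per zero. Montvay \cite{montvay} extended this to fractional powers and Pfaffians. Our algorithm is a two-block Gibbs sampler of this kind. The contribution here is the convergence theorem and its consequences; we know of no earlier mixing bound for such a method that is polylogarithmic in the dimension. The main alternative is Hybrid Monte Carlo with pseudofermions \cite{duane}, whose usual scaling analysis gives order $d^{1/4}$ solves per trajectory \cite{creutz}. In statistics, an auxiliary field removes the determinant in \cite{ellam}, and stochastic trace estimates drive Langevin dynamics in \cite{filippone}.

General samplers work with the gradient of the log-density. For smooth targets in $p$ variables, implementations of the proximal sampler \cite{lee,ccsw} use about $\sqrt p$ gradients \cite{altschuler,fan}. A recent preprint \cite{openai} needs only $p^{o(1)}$ exact gradients for well-conditioned log-concave targets, with unrestricted computation between queries. In our setting a single exact gradient involves selected entries of an inverse matrix, and the direct way to get them from products takes order $d$ solves. For free fermions and Pfaffian processes, the standard samplers form the kernel and condition on one coordinate at a time, at the cost of a dense factorization \cite{terhal,bravyi,edelman}.

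Our proof splits entropy between two levels, as in \cite{govw}, and its conclusion parallels the analysis of the proximal sampler in \cite{ccsw}. There the auxiliary variable is a noisy copy of $x$. Here $x$ determines the covariance of the auxiliary variable, so its score has only exponential tails. The passage from continuous to discrete variables in Theorem~\ref{thm:pf} is a localization scheme in the sense of \cite{chen-eldan}. Such schemes were used for determinantal distributions in \cite{anari}.

\vspace{0.1in}
\noindent{\bf Organization.} Section~\ref{sec:background} collects standard facts. Section~\ref{sec:main} presents the algorithms and their guarantees, and Section~\ref{sec:proof} proves the main theorem. The appendices contain the proofs for the two applications.

\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\TV$ for total variation distance and $\KL$ for relative entropy. A standard complex Gaussian vector has density proportional to $e^{-\|g\|^2}$. The notation $\widetilde O$ hides factors polylogarithmic in all parameters of a statement, including $1/\varepsilon$.

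\subsection{Chebyshev Approximation}\label{sec:cheb}

Our matrices have spectrum in $[-1,1]$, and it is convenient to expand on the larger interval $[-2,2]$. For $s>0$ let
$$\mathcal E_s=\{w+w^{-1}:1\le|w|\le e^s\}.$$
This is a filled ellipse with semiaxes $2\cosh s$ and $2\sinh s$. It is convex and contains both $[-2,2]$ and the disc of radius $2s$ about $0$. Hence it contains the disc of radius $s$ about every point of $[-1,1]$.

Let $T_j$ be the Chebyshev polynomials. If $\psi$ is analytic on $\mathcal E_{2s}$ and $|\psi|\le M$ there, then $\psi(z)=\sum_{j\ge0}c_jT_j(z/2)$ inside $\mathcal E_{2s}$, with $|c_j|\le2Me^{-2sj}$ \cite[Theorem 8.1]{trefethen}. Since $|T_j(z/2)|\le e^{sj}$ on $\mathcal E_s$,
\begin{equation}\label{eq:cheb}
\Big|\psi(z)-\sum_{j=0}^nc_jT_j(z/2)\Big|\le\frac{2M}{s}e^{-sn}\qquad(z\in\mathcal E_s).
\end{equation}

We also need to apply resolvents. Let $P_0=1$, $P_1(\lambda)=\lambda$ and $P_{j+1}=\lambda P_j-P_{j-1}$. Then $P_j(2\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$, so $|P_j|\le2$ on $[-1,1]$. A point $z\notin\mathcal E_s$ has the form $w+w^{-1}$ with $|w|>e^s$. The generating function $\sum_jt^jP_j(\lambda)=(1-\lambda t+t^2)^{-1}$ gives, for Hermitian $J$ with $\|J\|\le1$,
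\begin{equation}\label{eq:resolvent}
(J-zI)^{-1}=-\sum_{j\ge0}w^{-j-1}P_j(J).
\end{equation}
The first $m$ terms can be applied to a vector with $m$ multiplications by $J$. The remainder has norm at most $2e^{-sm}/s$.

\subsection{Log-Sobolev Inequalities}\label{sec:lsi}

A probability measure $\mu$ on a compact convex set $\X\subset\R^p$ satisfies $\mathrm{LSI}(C)$ if
$$\int h\log h\,d\mu\le\frac C2\int\|\nabla\log h\|^2\,h\,d\mu$$
for every positive function $h$ that is $C^1$ near $\X$ and has $\int h\,d\mu=1$. We use the following facts; see \cite{bgl,bobkov}. The oscillation of a function is its supremum minus its infimum.
\begin{itemize}
\item[(F1)] If $\mu$ has density $e^{-\Phi}$ on a convex set and $\Phi(x)-\alpha\|x\|^2/2$ is convex for some $\alpha>0$, then $\mu$ satisfies $\mathrm{LSI}(1/\alpha)$. We call such a measure $\alpha$-strongly log-concave.
\item[(F2)] If $\log(d\mu'/d\mu)$ has oscillation at most $b$, then $\TV(\mu,\mu')\le b$. If moreover $\mu$ satisfies $\mathrm{LSI}(C)$, then $\mu'$ satisfies $\mathrm{LSI}(e^bC)$.
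\item[(F3)] For probability measures $q,\rho$ and a $q$-integrable function $Y$, we have $\KL(q\|\rho)\ge\E_qY-\log\E_\rho e^Y$. Also $\TV(q,\rho)^2\le\KL(q\|\rho)/2$.
\end{itemize}

\section{Log-determinant Sampling Scheme}\label{sec:main}

Let $\X\subseteq[-1,1]^p$ be compact and convex, and let $\nu$ be a probability measure on $\X$. For $x\in\R^p$ put $D_x=\diag(x)\otimes I_r$. A vector $g\in\CC^{pr}$ is divided accordingly into blocks $g_1,\dots,g_p$ of length $r$. We consider $d\times d$ matrices of the form
\begin{equation}\label{eq:model}
J(x)=J_0+UD_xV,\qquad U\in\CC^{d\times pr},\quad V\in\CC^{pr\times d},\quad\|U\|,\|V\|\le1.
\end{equation}
Thus each parameter multiplies a matrix of rank at most $r$. After rescaling, this covers an arbitrary matrix with a variable diagonal ($r=1$) and a bounded-degree symmetric matrix all of whose non-zero entries vary ($r=2$).

We count two kinds of operations. A \emph{product} is a multiplication of a vector by each of $J_0,U,V$, together with $O(d+pr)$ arithmetic operations and scalar Gaussian draws. A \emph{tilted draw} is a sample from the measure proportional to
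$$\exp\Big(-\sum_i(a_ix_i^2+b_ix_i)\Big)\,\nu(dx),\qquad a_i\ge0,\ b_i\in\R.$$
If $\nu$ is a product measure, this consists of $p$ independent scalar draws. For $G$-Wishart distributions and free fermions these are truncated Gaussian or exponential draws, which we count at unit cost. The algorithm also uses the zeros of one scalar polynomial. They do not depend on the matrices or on $\nu$, and we regard them as precomputed.

\subsection{Algorithm for Hermitian Matrices}

We first sample from
\begin{equation}\label{eq:target}
\mu(dx)\propto\exp\big(\tr f(J(x))\big)\,\nu(dx).
\end{equation}
The estimators of \cite{han15,han17} expand $f$ as a Chebyshev sum. The algorithm below expands $e^{-f/2}$ instead, factors the resulting polynomial, and gives each factor its own probe vector.

\begin{algorithm}[tbh!]
\caption{Sampling with a spectral sum in the log-density}\label{alg1}
\begin{algorithmic}
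\STATE {\bfseries Input:} matrices $J_0,U,V$, measure $\nu$, function $f$, degrees $n,m$ and number of steps $N$
\STATE {\bfseries Initialize:} $Q\leftarrow$ Chebyshev series of $e^{-f/2}$ on $[-2,2]$, truncated at degree $n$; draw $x\sim\nu$
\FOR{$t=1$ {\bfseries to} $N$}
\FOR{each zero $z_k$ of $Q$, with multiplicity}
\STATE Draw a standard complex Gaussian vector $g_k\in\CC^{pr}$
\STATE $u_k\leftarrow V(J(x)-z_kI)^{-1}Ug_k$, using the first $m$ terms of \eqref{eq:resolvent}
\ENDFOR
\STATE Draw $x'$ from the measure proportional to $\exp\big(-\sum_k\|g_k+D_{x'-x}u_k\|^2\big)\,\nu(dx')$
\STATE $x\leftarrow x'$
\ENDFOR
\STATE {\bfseries Output:} $x$
\end{algorithmic}
\end{algorithm}

Up to a constant, the exponent in the update is $-\sum_i[a_i(x_i'-x_i)^2+b_i(x_i'-x_i)]$, where
$$a_i=\sum_k\|u_{k,i}\|^2,\qquad b_i=2\re\sum_kg_{k,i}^*u_{k,i}.$$
So the update is a tilted draw. The vector $b$ is a Hutchinson estimate of the gradient of $\log|\det Q(J(x))|^2\approx-\tr f(J(x))$, and $1/a_i$ acts as a step size. Building both from the same probes removes the bias of a stochastic Langevin step (Lemma~\ref{lem:gibbs}). The main result is the following guarantee, proved in Section~\ref{sec:proof}.

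\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$, $\gamma\in(0,1]$ and $H\ge1$. Suppose that
\begin{itemize}
\item $J(x)$ has the form \eqref{eq:model} and is Hermitian with $\|J(x)\|\le1$ for every $x\in\X$;
\item $f$ is analytic with $|f|\le H$ on the rectangle $\{|\re z|\le3,\ |\im z|\le\gamma\}$, and is real at its real points;
\item the measure $\mu$ in \eqref{eq:target} satisfies $\mathrm{LSI}(C)$.
\end{itemize}
Put $\ell=\log\big(3dprH(1+C)/(\gamma\varepsilon)\big)$. There are absolute constants $c_1,c_2,c_3$ such that, with
$$n=\Big\lceil\frac{c_1(H+\ell)}{\gamma}\Big\rceil,\qquad N=\Big\lceil c_2\ell\Big(1+\frac{Crn\ell}{\gamma^3}\Big)\Big\rceil,\qquad m=\Big\lceil\frac{c_3\ell}{\gamma}\Big\rceil,$$
the output of {\bf Algorithm~\ref{alg1}} has law within total variation distance $\varepsilon$ of $\mu$. The algorithm makes $N+1$ tilted draws, and the number of products is
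$$O(nmN)=O\Big(\frac H{\gamma^2}\Big(1+\frac{CrH}{\gamma^4}\Big)\ell^5\Big).$$
\end{theorem}

The dimensions $d$ and $p$ enter only through $\ell$. The matrices may be dense or implicit, and no decay of correlations is used. Within a step, the zeros can be handled in parallel. We have not tried to optimize the exponents.

\subsection{Algorithm for General Non-Singular Matrices}

A power of a determinant reduces to a spectral sum through a Hermitian dilation and a smoothed logarithm.

\begin{theorem}\label{thm:det}
Let $\varepsilon\in(0,1)$, $\beta\in\R$ and $b=1+|\beta|$. Suppose that
\begin{itemize}
\item $A(x)=A_0+UD_xV$ with $\|U\|,\|V\|\le1$, and the singular values of $A(x)$ lie in $[\delta,1]$ for every $x\in\X$;
\item the measure $\mu(dx)\propto|\det A(x)|^\beta\,\nu(dx)$ satisfies $\mathrm{LSI}(C)$.
\end{itemize}
Then $\mu$ can be sampled to total variation error $\varepsilon$ with $\widetilde O(1+Crb\delta^{-4})$ tilted draws and
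$$\widetilde O\big(b\delta^{-2}(1+Crb\delta^{-4})\big)$$
products with $A_0,U,V$ and their adjoints. Given the first assumption, the second holds with $C=1/\alpha$ whenever $\alpha>0$ and $\nu$ is $(\alpha+|\beta|r\delta^{-2})$-strongly log-concave.
\end{theorem}

\begin{proof}
The Hermitian matrix
$$J(x)=\begin{pmatrix}0&A(x)\\A(x)^*&0\end{pmatrix}=\begin{pmatrix}0&A_0\\A_0^*&0\end{pmatrix}+\begin{pmatrix}U&0\\0&V^*\end{pmatrix}\begin{pmatrix}D_x&0\\0&D_x\end{pmatrix}\begin{pmatrix}0&V\\U^*&0\end{pmatrix}$$
has the form \eqref{eq:model} with parameters $2d$ and $2r$, after reordering indices. Its eigenvalues are the singular values of $A(x)$ and their negatives. Set
$$\theta=\delta^{-2}\log\frac{4bd}\varepsilon,\qquad\gamma=\theta^{-1/2},\qquad f(z)=\frac\beta4\int_0^\theta\frac{1-e^{-tz^2}}t\,dt.$$
For real $\lambda\ne0$,
$$f(\lambda)=\frac\beta2\log|\lambda|+\text{const}+\frac\beta4\int_{\theta\lambda^2}^\infty\frac{e^{-t}}t\,dt.$$
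Hence $\tr f(J(x))-\beta\log|\det A(x)|$ has oscillation at most $bde^{-\theta\delta^2}=\varepsilon/4$. By (F2), the measure \eqref{eq:target} is within $\varepsilon/4$ of $\mu$ and satisfies $\mathrm{LSI}(2C)$.

The function $f$ is entire. On the rectangle of Theorem~\ref{thm:main} we have $|z|^2\le10$ and $|e^{-tz^2}|\le e$ for $0\le t\le\theta$. The integrand is therefore at most $\min\{10e,4/t\}$ in modulus, and $|f|\le b(7+\log\theta)$. Theorem~\ref{thm:main} with error $\varepsilon/2$ gives the stated costs.

Finally, the second derivative of $\log|\det A(x)|$ in direction $v$ is $-\re\tr\big[(A(x)^{-1}UD_vV)^2\big]$. Its modulus is at most $\|D_v\|_F^2/\delta^2=r\|v\|^2/\delta^2$. The last claim follows from (F1).
\end{proof}

\subsection{Application to Gaussian Markov Random Fields}

Let $G$ be a graph on $d$ vertices with maximum degree $\Delta$. Consider real symmetric matrices $\Theta$ whose off-diagonal entries vanish outside the edges of $G$. Index the free entries $\Theta_e$ by the vertices and edges $e$ of $G$. We sample from probability densities of the form
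\begin{equation}\label{eq:gwishart}
\mu(\Theta)\propto(\det\Theta)^\beta\,\mathbf 1\{\Theta\succ0\}\prod_e\omega_e(\Theta_e),
\end{equation}
where each $\omega_e:\R\to[0,\infty)$ is log-concave. When the last product is $e^{-\tr(S\Theta)}$, this is the $G$-Wishart distribution, the conjugate family for a GMRF on $G$ \cite{roverato}. Each zero-mean observation $y$ adds $1/2$ to $\beta$ and multiplies the density by $e^{-y^\top\Theta y/2}$, which preserves the form \eqref{eq:gwishart}.

The support of $\mu$ may reach singular matrices, so Theorem~\ref{thm:det} does not apply directly. It suffices that a typical sample be well conditioned.

\begin{corollary}\label{cor:gmrf}
Let $\varepsilon,\delta\in(0,1)$ and $\beta\ge1/2$. Suppose that, under \eqref{eq:gwishart}, all eigenvalues of $\Theta$ lie in $[\delta,1]$ with probability at least $1-\frac{\varepsilon\delta}{32(\Delta+1)}$. Then $\mu$ can be sampled to total variation error $\varepsilon$ with
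$$\widetilde O\Big(\beta d\,\big((\Delta+1)/\delta\big)^{O(1)}\Big)$$
arithmetic operations and scalar draws. Each draw is Gaussian or comes from a Gaussian tilt of some $\omega_e$ on $[-1,1]$.
\end{corollary}

The proof is in Appendix~\ref{app:gmrf}. Since $2\beta$ is the number of observations, counting those represented by the prior, the cost is nearly linear in the size of the data. It does not depend on the tree-width of $G$. The eigenvalue assumption holds with probability one if, for example, the prior confines $\Theta$ to a suitably scaled box of uniformly diagonally dominant matrices.

\subsection{Application to Free Fermions}

Let $\Gamma$ be a real antisymmetric $2d\times2d$ matrix with $\|\Gamma\|\le1$. For $S\subseteq\{1,\dots,d\}$, let $\Gamma_S$ be its principal submatrix on the indices $2i-1,2i$ with $i\in S$. There is a unique probability measure $\mu_\Gamma$ on $\{\pm1\}^d$ such that
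\begin{equation}\label{eq:wick}
\E\prod_{i\in S}\sigma_i=\Pf\Gamma_S\qquad\text{for all }S.
\end{equation}
It is the law of the outcome when all modes of the fermionic Gaussian state with covariance matrix $\Gamma$ are measured, and every such state arises in this way \cite{bravyi}. The family includes determinantal processes with complex Hermitian kernels, as well as superconducting states that do not conserve particle number.

Let $r=2$ and $A=-\Gamma\big(I_d\otimes\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)\big)$, so that $\|A\|=\|\Gamma\|$. For $t\in(-1,1)^d$ define
\begin{equation}\label{eq:At}
A_t=D_t+W(I+AD_t)^{-1}AW,\qquad W=(I-D_t^2)^{1/2}.
\end{equation}
Let $\nu_0$ have density proportional to $e^{-5x^2}$ on $[-\frac12,\frac12]$. The next algorithm generates a sequence of noisy observations of a sample from $\mu_\Gamma$, and then reads the sample off.

\begin{algorithm}[tbh!]
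\caption{Sampling the measurement outcomes of a fermionic Gaussian state}\label{alg2}
\begin{algorithmic}
\STATE {\bfseries Input:} covariance matrix $\Gamma$ and number of rounds $R$
\STATE {\bfseries Initialize:} $t\leftarrow0\in\R^d$
\FOR{$j=1$ {\bfseries to} $R$}
\STATE Draw $x^{(j)}$ from the measure proportional to $|\det(I+A_tD_x)|^{1/2}\,\nu_0^{\otimes d}(dx)$, using Theorem~\ref{thm:det}
\STATE $t_i\leftarrow(t_i+x^{(j)}_i)/(1+t_ix^{(j)}_i)$ for every $i$
\ENDFOR
\STATE {\bfseries Output:} the signs of the coordinates of $x^{(1)}+\dots+x^{(R)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pf}
Let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] For every $\Gamma$ as above, {\bf Algorithm~\ref{alg2}} with $R=O(\log(2d/\varepsilon))$ samples $\mu_\Gamma$ to total variation error $\varepsilon$. It uses $\widetilde O(1)$ products with $\Gamma$, $\widetilde O(1)$ linear solves with matrices $I+AD_t$ or their transposes, and $\widetilde O(d)$ other operations.
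\item[(b)] If $\|\Gamma\|\le1-\eta$ for a given $\eta>0$, then $\widetilde O(1/\eta)$ products with $\Gamma$ and $\widetilde O(d/\eta)$ other operations suffice, with no solves.
\item[(c)] Let $0<\eta\le1/4$. Suppose a randomized adaptive algorithm accesses $\Gamma$ only through products and has error at most $1/4$ whenever $\|\Gamma\|\le1-\eta$. Then it needs at least $\frac12\min\{d,\lfloor1/(4\eta)\rfloor\}$ products in the worst case.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:pf}. As an example, take a circuit of $g$ Gaussian gates, each acting on an arbitrary pair of modes. Start it in a basis state and measure all modes at the end. This includes nearest-neighbor matchgate circuits \cite{valiant,terhal}. Here $\Gamma$ is a block diagonal matrix conjugated by $g$ rotations on four coordinates each, so a product costs $O(g+d)$. By \eqref{eq:wick}, flipping each output bit independently with probability $q\in(0,1/2]$ replaces $\Gamma$ by $(1-2q)\Gamma$. Part (b) therefore samples the circuit with readout noise $q$ in time
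$$\widetilde O\big((g+d)/q\big),$$
whatever its depth or geometry. The usual method takes $O(gd)$ operations to form $\Gamma$ and then performs a dense factorization.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first replace $\mu$ by a nearby measure $\tilde\mu$ defined by the zeros of $Q$. We then identify the algorithm as a Gibbs sampler for $\tilde\mu$ and show that each step contracts relative entropy, up to a negligible term. Throughout, $s=\gamma/5$.

\subsection{Error of the Chebyshev Factorization}

\begin{lemma}\label{lem:poly}
If $c_1$ is large enough, every zero $z_k$ of $Q$ lies outside $\mathcal E_s$. In particular, $\|(J(x)-z_kI)^{-1}\|\le1/s$ on $\X$. The probability measure
$$\tilde\mu(dx)\propto\prod_k|\det(J(x)-z_kI)|^{-2}\,\nu(dx)$$
satisfies $\TV(\mu,\tilde\mu)\le\varepsilon/8$ and $\mathrm{LSI}(2C)$, and $|\log(d\nu/d\tilde\mu)|\le3dH$.
\end{lemma}

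\begin{proof}
The ellipse $\mathcal E_{2s}$ lies in the rectangle on which $|f|\le H$. There $\psi=e^{-f/2}$ satisfies $e^{-H/2}\le|\psi|\le e^{H/2}$. By \eqref{eq:cheb} and the choice of $n$,
$$|Q/\psi-1|\le\frac2se^{H-sn}\le\frac\varepsilon{64d}\qquad\text{on }\mathcal E_s.$$
So $Q$ has no zero in $\mathcal E_s$, and its zeros are at distance at least $s$ from $[-1,1]$. Moreover $|f+2\log|Q||\le\varepsilon/(16d)$ on $[-1,1]$.

The density of $\tilde\mu$ with respect to $\nu$ is proportional to $|\det Q(J(x))|^{-2}$. Summing over eigenvalues shows that $\log(d\tilde\mu/d\mu)$ has oscillation at most $\varepsilon/8$, so (F2) applies. Likewise $\log(d\nu/d\tilde\mu)$ has oscillation at most $2dH+\varepsilon/8\le3dH$. As both measures have mass one, this also bounds its modulus.
\end{proof}

\subsection{The Algorithm as a Gibbs Sampler}

Define
$$G_k(x)=V(J(x)-z_kI)^{-1}U,\qquad\text{so that }\|G_k(x)\|\le1/s.$$
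The \emph{ideal chain} is Algorithm~\ref{alg1} with $u_k=G_k(x)g_k$ computed exactly. For its analysis, fix any $x^\circ\in\X$ and put
$$K_k=G_k(x^\circ),\qquad B_k(x)=I+D_{x-x^\circ}K_k.$$
Since $J(x)-J(x^\circ)=UD_{x-x^\circ}V$, the identity $\det(I+YZ)=\det(I+ZY)$ and the resolvent identity give
\begin{equation}\label{eq:B}
\det B_k(x)=\frac{\det(J(x)-z_kI)}{\det(J(x^\circ)-z_kI)}\ne0,\qquad K_k=G_k(x)B_k(x).
\end{equation}
Let $\rho_x$ be the density of $\phi=(\phi_k)_k$, where $\phi_k=B_k(x)^{-1}g_k$. Up to a constant independent of $x$,
$$\rho_x(\phi)\propto\prod_k|\det B_k(x)|^2\exp\big(-\|B_k(x)\phi_k\|^2\big).$$
Let $\Pi(dx,d\phi)=\tilde\mu(dx)\rho_x(\phi)\,d\phi$.

\begin{lemma}\label{lem:gibbs}
One step of the ideal chain draws $\phi$ from $\Pi(\,\cdot\mid x)$ and then $x'$ from $\Pi(\,\cdot\mid\phi)$. In this step, for every $x'\in\X$,
\begin{equation}\label{eq:local}
K_k\phi_k=u_k,\qquad B_k(x')\phi_k=g_k+D_{x'-x}u_k.
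\end{equation}
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:B}. The second follows from $B_k(x')=B_k(x)+D_{x'-x}K_k$. By \eqref{eq:B} again, the determinants in $\tilde\mu$ and $\rho_x$ cancel, so
$$\Pi(dx',d\phi)\propto\exp\Big(-\sum_k\|B_k(x')\phi_k\|^2\Big)\,\nu(dx')\,d\phi.$$
By \eqref{eq:local}, the conditional law of $x'$ given $\phi$ is the one used in the algorithm.
\end{proof}

\subsection{Concentration of the Score}

A Gibbs sampler is slow when the auxiliary variable reveals too much about $x$. We measure this through the score $S(x,\phi)=\nabla_x\log\rho_x(\phi)$. Differentiating and using \eqref{eq:B}, we get for $v\in\R^p$
\begin{equation}\label{eq:score}
\langle v,S(x,\phi)\rangle=2\re\sum_k\Big[\tr\big(D_vG_k(x)\big)-\big(B_k(x)\phi_k\big)^*D_vK_k\phi_k\Big].
\end{equation}
Put $F=4nr/s^2$. The first bound is sub-Gaussian, and it is important that it holds on a cube rather than a Euclidean ball.

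\begin{lemma}\label{lem:mgf}
If $x\in\X$ and $\|v\|_\infty\le s/4$, then $\log\E_{\phi\sim\rho_x}e^{\langle v,S(x,\phi)\rangle}\le F\|v\|^2$.
\end{lemma}

\begin{proof}
Under $\rho_x$, the right side of \eqref{eq:score} equals $\sum_k(\tr M_k-g_k^*M_kg_k)$, where $M_k=D_vG_k(x)+G_k(x)^*D_v$. These matrices are Hermitian, and
$$\|M_k\|\le\frac{2\|v\|_\infty}s\le\frac12,\qquad\|M_k\|_F^2\le\frac{4r\|v\|^2}{s^2}.$$
For a scalar standard complex Gaussian $g$ and real $|a|\le1/2$,
$$\log\E e^{a(1-|g|^2)}=a-\log(1+a)\le a^2.$$
Diagonalize each $M_k$ and sum over its eigenvalues and over the at most $n$ values of $k$.
\end{proof}

The second bound concerns the score at the \emph{new} point. It does not require the chain to be near equilibrium.

\begin{lemma}\label{lem:tail}
Let $(\phi,x')$ be produced by one step of the ideal chain from any $x\in\X$. For $y\ge0$ and $L=2F(1+y)$,
$$\sum_{i=1}^p\E\big(|S_i(x',\phi)|-L\big)_+^2\le16F^2np^2re^{-y}.$$
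\end{lemma}

\begin{proof}
Each scalar coordinate of $g_k$ or of $su_k=sG_k(x)g_k$ is a centered circular complex Gaussian of variance at most one. Let $Y$ be the largest squared modulus among all these coordinates. A union bound gives $\Pr[Y>y]\le2npre^{-y}$ for all $y\ge0$, and hence $\E(Y-y)_+^2\le4npre^{-y}$.

Apply \eqref{eq:score} at $x'$ with $v$ the $i$-th unit vector, and use \eqref{eq:local}. Since $|x_i'-x_i|\le2$,
\begin{align*}
|S_i(x',\phi)|&\le\sum_k\Big[\frac{2r}s+2\big(\|g_{k,i}\|+2\|u_{k,i}\|\big)\|u_{k,i}\|\Big]\\
&\le\sum_k\Big[\frac{2r}s+\|g_{k,i}\|^2+5\|u_{k,i}\|^2\Big]\le\frac{nr}{s^2}(2+6Y)\le2F(1+Y).
\end{align*}
Thus $(|S_i(x',\phi)|-L)_+\le2F(Y-y)_+$. Square, take expectations and sum over $i$.
\end{proof}

\subsection{Contraction of Relative Entropy}

Let $\mu_t$ be the law of the ideal chain after $t$ steps, so that $\mu_0=\nu$. Write $e_t=\KL(\mu_t\|\tilde\mu)$.

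\begin{lemma}\label{lem:contract}
Let $y\ge0$, $\Lambda=4F(1+y)/s$ and $\chi=32CF^2np^2re^{-y}$. Then
$$e_{t+1}\le8C\Lambda\,(e_t-e_{t+1})+\chi.$$
\end{lemma}

\begin{proof}
Let $h_t=d\mu_t/d\tilde\mu$ and $\bar h(\phi)=\E_\Pi[h_t(x)\mid\phi]$. By Lemma~\ref{lem:gibbs}, the pair $(x',\phi)$ generated in step $t+1$ has law $\bar h(\phi)\,\Pi(dx',d\phi)$. Consequently
$$h_{t+1}(x)=\int\bar h(\phi)\rho_x(\phi)\,d\phi,$$
and the conditional density of $\phi$ given $x'=x$ is $q_x=\bar h\rho_x/h_{t+1}(x)$. By Lemma~\ref{lem:poly} and induction, $h_t$ and $\bar h$ take values in $[e^{-3dH},e^{3dH}]$. The Gaussian densities $\rho_x$ depend smoothly on $x$ near $\X$. So $h_{t+1}$ is positive and $C^1$ there, and we may differentiate under the integral:
\begin{equation}\label{eq:xi}
\xi(x):=\nabla\log h_{t+1}(x)=\E_{\phi\sim q_x}S(x,\phi).
\end{equation}
Jensen's inequality and the chain rule for relative entropy give
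\begin{equation}\label{eq:chain}
e_t\ge\E_\Pi[\bar h\log\bar h]=e_{t+1}+\int\KL(q_x\|\rho_x)\,\mu_{t+1}(dx).
\end{equation}

Let $L=2F(1+y)$, and let $\hat\xi(x)$ be $\xi(x)$ with each coordinate clipped to $[-L,L]$. Since $\Lambda=2L/s$, the vector $v=\hat\xi(x)/(2\Lambda)$ satisfies $\|v\|_\infty\le s/4$. Also $\langle\hat\xi,\xi\rangle\ge\|\hat\xi\|^2$ and $F\le\Lambda$. By (F3), \eqref{eq:xi} and Lemma~\ref{lem:mgf},
\begin{equation}\label{eq:dv}
\KL(q_x\|\rho_x)\ge\langle v,\xi(x)\rangle-F\|v\|^2\ge\frac{\|\hat\xi(x)\|^2}{4\Lambda}.
\end{equation}
The function $a\mapsto(|a|-L)_+^2$ is convex. Hence \eqref{eq:xi}, Jensen's inequality and Lemma~\ref{lem:tail} give
\begin{equation}\label{eq:clip}
\int\|\xi-\hat\xi\|^2\,d\mu_{t+1}\le\sum_i\E\big(|S_i(x',\phi)|-L\big)_+^2\le16F^2np^2re^{-y}.
\end{equation}
Finally, $\tilde\mu$ satisfies $\mathrm{LSI}(2C)$, so
$$e_{t+1}\le C\int\|\xi\|^2\,d\mu_{t+1}\le2C\int\|\hat\xi\|^2\,d\mu_{t+1}+2C\int\|\xi-\hat\xi\|^2\,d\mu_{t+1}.$$
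The first term is at most $8C\Lambda(e_t-e_{t+1})$ by \eqref{eq:chain} and \eqref{eq:dv}. The second is at most $\chi$ by \eqref{eq:clip}.
\end{proof}

\subsection{Completing the Proof}

Rearranging Lemma~\ref{lem:contract} gives $e_{t+1}-\chi\le\frac{8C\Lambda}{1+8C\Lambda}(e_t-\chi)$. Since $e_0\le3dH$,
$$e_N\le3dH\exp\Big(-\frac N{1+8C\Lambda}\Big)+\chi.$$
Choose $y=\log\big(512(1+C)F^2np^2r/\varepsilon^2\big)=O(\ell)$. Then $\chi\le\varepsilon^2/16$ and $\Lambda=O(rn\ell/\gamma^3)$. If $c_2$ is large enough, it follows that $e_N\le\varepsilon^2/8$. By (F3), $\TV(\mu_N,\tilde\mu)\le\varepsilon/4$.

It remains to account for truncating \eqref{eq:resolvent}. The algorithm uses vectors $\tilde u_k$ with $\|\tilde u_k-u_k\|\le\tau\|g_k\|$, where $\tau=2e^{-sm}/s$. Since $\log(nprN/s)=O(\ell)$, a large enough $c_3$ makes
$$\tau\le\frac{\varepsilon s}{128\,nprN}.$$
For all $x,x'\in\X$ we have $\|D_{x'-x}\|\le2$ and $\|u_k\|\le\|g_k\|/s$. Therefore
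$$\Big|\|g_k+D_{x'-x}\tilde u_k\|^2-\|g_k+D_{x'-x}u_k\|^2\Big|\le2\tau\Big(2+\frac4s+2\tau\Big)\|g_k\|^2\le\frac{16\tau}s\|g_k\|^2.$$
Given the probes, (F2) shows that the two laws of $x'$ differ by at most $(32\tau/s)\sum_k\|g_k\|^2$ in total variation. The expectation of this bound is at most $32\tau npr/s\le\varepsilon/(4N)$, uniformly in $x$. Coupling the two chains step by step, the output law is within $\varepsilon/4$ of $\mu_N$.

Together with Lemma~\ref{lem:poly}, the total error is at most $\varepsilon/4+\varepsilon/4+\varepsilon/8<\varepsilon$. Each step takes $O(nm)$ products and one tilted draw. Substituting $n=O(H\ell/\gamma)$ gives the stated cost and proves Theorem~\ref{thm:main}.

\section{Conclusion}

We have shown that a well-conditioned determinant in a density costs only polylogarithmically many matrix-vector products per sample, provided that the parameters enter as in \eqref{eq:model} with bounded rank, the target has a bounded log-Sobolev constant, and the rest of the density admits tilted draws. The algorithm never estimates the determinant accurately. The results are asymptotic, and we have not tested them in experiments. Two questions remain open: the optimal dependence on the condition number in Theorem~\ref{thm:det}, and whether a similar bound holds for discrete variables with a general exponent $\beta$.

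\appendix

\section{Proof of Corollary \ref{cor:gmrf}}\label{app:gmrf}

We replace the logarithm by an entire concave function, sample the resulting measure, and show that it is close to $\mu$. Put
$$k=\Delta+1,\qquad a=\frac\delta{2k},\qquad\zeta=\frac{\varepsilon a}{16},\qquad\theta=a^{-2}\log\frac{2\beta d}{\zeta a^2}.$$

\noindent{\bf The matrix.} Let $x$ list the $p\le kd$ free entries of $\Theta$, let $\X=[-1,1]^p$, and let $J(x)=\Theta/k$. Each row has at most $k$ non-zero entries, so $\|J(x)\|\le1$ on $\X$. For every ordered pair $(i,j)$ such that $i=j$ or $\{i,j\}$ is an edge, give $U$ the column $\mathbf e_i/\sqrt k$ and $V$ the row $\mathbf e_j^\top/\sqrt k$. Pad the blocks of the diagonal entries with a zero column and row. This puts $J$ in the form \eqref{eq:model} with $J_0=0$ and $r=2$, because $UU^\top$ and $V^\top V$ are diagonal with entries at most one. A product costs $O(kd)$. Let $\nu$ have density proportional to $\prod_e\omega_e(x_e)$ on $\X$.

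\medskip
\noindent{\bf The function.} Define the entire function $f$ by
$$f''(z)=-\beta\int_0^\theta e^{-tz^2}\,dt=-\beta\,\frac{1-e^{-\theta z^2}}{z^2},\qquad f(1)=0,\quad f'(1)=\beta.$$
Let $\mu_f(dx)\propto e^{\tr f(J(x))}\nu(dx)$. With $\gamma=\theta^{-1/2}$ we have $|f''|\le e\beta\theta$ on the rectangle of Theorem~\ref{thm:main}, so $|f|\le H:=30\beta\theta$ there.

On $[-1,1]$ we have $f''\le-\beta\int_0^1e^{-t}dt\le-\beta/2$. The trace of a concave function of a symmetric matrix is concave in the matrix. Hence $\tr f(J(x))+\beta\|J(x)\|_F^2/4$ is concave in $x$. The quadratic form $\|J(x)\|_F^2$ dominates $\|x\|^2/k^2$, so $\mu_f$ is $\beta/(2k^2)$-strongly log-concave. By (F1) it satisfies $\mathrm{LSI}(C)$ with $C=2k^2/\beta$.

Now $CH=60k^2\theta$. Theorem~\ref{thm:main} therefore samples $\mu_f$ to error $\varepsilon/2$ with $\widetilde O(\beta k^2\theta^5)$ products and no more tilted draws than that. Since $\theta=\widetilde O(k^2/\delta^2)$, this is within the claimed cost.

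\medskip
\noindent{\bf The comparison.} Let $\mathcal K_t=\{x\in\X:J(x)\succeq tI\}$ and $Z(t)=\mu_f(\mathcal K_t)$. A symmetric matrix with eigenvalues in $[\delta,1]$ has entries in $[-1,1]$, so the hypothesis gives $\mu(\mathcal K_{2a})\ge1-\zeta$.

Integrating $f''$ twice gives $|f(\lambda)-\beta\log\lambda|\le\beta e^{-\theta a^2}/a^2=\zeta/(2d)$ on $[a,1]$. Thus $\log(d\mu_f/d\mu)$ has oscillation at most $\zeta$ on $\mathcal K_a$. It follows that
$$\frac{Z(a)}{Z(2a)}\le\frac{e^\zeta}{1-\zeta}\le e^{3\zeta}.$$
The set $\{(x,t):x\in\mathcal K_t\}$ is convex and $\mu_f$ is log-concave. Marginals of log-concave functions are log-concave \cite{prekopa}, so $\log Z$ is concave. Its average slope on $[-1,a]$ is therefore at least its average slope on $[a,2a]$, which is at least $-3\zeta/a$. Since $Z(-1)=1$, we get
$$1-Z(a)\le-\log Z(a)\le6\zeta/a.$$
Condition both $\mu$ and $\mu_f$ on $\mathcal K_a$. This moves them by at most $\zeta$ and $6\zeta/a$ respectively, and by (F2) the conditioned measures are within $\zeta$ of each other. Hence $\TV(\mu,\mu_f)\le8\zeta/a=\varepsilon/2$, which proves the corollary.

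\section{Proof of Theorem \ref{thm:pf}}\label{app:pf}

For $t\in(-1,1)^d$ let $\mu^t(\sigma)\propto\mu_\Gamma(\sigma)\prod_i(1+t_i\sigma_i)$. Gaussian states are known to remain Gaussian under measurements of this kind \cite{bravyi}. We verify the form of this fact that we need.

\begin{lemma}\label{lem:tilt}
The matrix $A_t$ in \eqref{eq:At} satisfies $\|A_t\|\le1$. For $x\in(-1,1)^d$,
$$\E_{\mu^t}\prod_i(1+x_i\sigma_i)=|\det(I+A_tD_x)|^{1/2}.$$
\end{lemma}

\begin{proof}
Let $\Omega=I_d\otimes\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$ and $Z(x)=\E_{\mu_\Gamma}\prod_i(1+x_i\sigma_i)$. If no $x_i$ is zero, \eqref{eq:wick} and the expansion of the Pfaffian give
$$Z(x)=\sum_S\Pf\Gamma_S\prod_{i\in S}x_i=\Pf(\Omega D_x^{-1}+\Gamma)\prod_ix_i.$$
Square this identity and use $\det(-\Omega D_x)=\prod_ix_i^2$ and $\Omega^2=-I$. We obtain $Z(x)^2=\det(I+AD_x)$, which extends to all $x$ by continuity.

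Write $(t\oplus x)_i=(t_i+x_i)/(1+t_ix_i)$. For $\sigma_i=\pm1$,
\begin{equation}\label{eq:mobius}
(1+t_i\sigma_i)(1+x_i\sigma_i)=(1+t_ix_i)\big(1+(t\oplus x)_i\sigma_i\big).
\end{equation}
The expectation in the lemma is positive, and by \eqref{eq:mobius} its square is
$$\det(I+D_tD_x)\frac{Z(t\oplus x)^2}{Z(t)^2}=\frac{\det\big(I+AD_t+(A+D_t)D_x\big)}{\det(I+AD_t)}=\det\big(I+(I+AD_t)^{-1}(A+D_t)D_x\big).$$
Since $A+D_t=(I+AD_t)D_t+AW^2$, we have $A_t=W(I+AD_t)^{-1}(A+D_t)W^{-1}$. As $W$ commutes with $D_x$, the last determinant equals $\det(I+A_tD_x)$.

For the norm bound, write $A_t=Y_1^{-1}Y_2$ with $Y_1=(I+AD_t)W^{-1}$ and $Y_2=(A+D_t)W^{-1}$. Expanding gives $Y_1Y_1^\top-Y_2Y_2^\top=I-AA^\top\succeq0$. Hence $A_tA_t^\top\preceq I$.
\end{proof}

\noindent{\bf Part (a).} Consider the following experiment. Draw $\sigma\sim\mu_\Gamma$. Given $\sigma$, draw all $x_i^{(j)}$ independently, with $x_i^{(j)}$ distributed as $(1+x\sigma_i)\,\nu_0(dx)$. This is a probability measure because $\nu_0$ is symmetric. Its mean is $c\sigma_i$, where $c=\int x^2\,d\nu_0>0$ is an absolute constant. Take $R=\lceil c^{-2}\log(2d/\varepsilon)\rceil$. By Hoeffding's inequality and a union bound, the signs of $\sum_jx^{(j)}$ equal $\sigma$ except with probability at most $de^{-2Rc^2}\le\varepsilon/2$.

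By Bayes' rule and \eqref{eq:mobius}, the law of $\sigma$ given $x^{(1)},\dots,x^{(j-1)}$ is $\mu^t$, where $t$ is the vector maintained by Algorithm~\ref{alg2}. By Lemma~\ref{lem:tilt}, the conditional law of $x^{(j)}$ is then $|\det(I+A_tD_x)|^{1/2}\nu_0^{\otimes d}(dx)$. So the algorithm, with exact draws, reproduces the observations of this experiment.

To make a draw, apply Theorem~\ref{thm:det} to the matrix $\frac23(I+A_tD_x)$ on $\X=[-\frac12,\frac12]^d$, with $U=\frac23A_t$ and $V=I$. Its singular values lie in $[\frac13,1]$, and $r=2$, $\beta=\frac12$. Thus $|\beta|r\delta^{-2}=9$, while $\nu_0^{\otimes d}$ is $10$-strongly log-concave, so we may take $C=1$. Error $\varepsilon/(4R)$ per round costs $\widetilde O(1)$ products with $A_t$ and $A_t^\top$. By \eqref{eq:At}, each such product takes one solve, one product with $\Gamma$ and $O(d)$ other operations. The total error is at most $3\varepsilon/4$.

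\medskip
\noindent{\bf Part (b).} Let $\tau=\varepsilon/(32dR)$. Since $\|AD_t\|\le1-\eta$, the first $O(\eta^{-1}\log(1/(\eta\tau)))$ terms of the Neumann series approximate $(I+AD_t)^{-1}$ to within $\tau$. Substitute this approximation in \eqref{eq:At} and divide by $1+\tau$. The resulting matrix $\tilde A_t$ satisfies $\|\tilde A_t\|\le1$ and $\|\tilde A_t-A_t\|\le2\tau$. A product with $\tilde A_t$ or its transpose takes $\widetilde O(1/\eta)$ products with $\Gamma$.

Run each round with $\tilde A_t$ in place of $A_t$. Every matrix $M$ on the segment between them satisfies $\|(I+MD_x)^{-1}\|\le2$ for $x\in\X$. Differentiating along the segment gives
$$\Big|\log|\det(I+\tilde A_tD_x)|-\log|\det(I+A_tD_x)|\Big|\le2d\cdot2\cdot2\tau\cdot\tfrac12=4d\tau.$$
By (F2), this adds at most $8d\tau=\varepsilon/(4R)$ to the error of each round. The total error is at most $\varepsilon$.

\medskip
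\noindent{\bf Part (c).} We hide the sign of a determinant by a reflection, as in \cite{augustino}; see also \cite{childs,dem}. Let $k=\min\{d,\lfloor1/(4\eta)\rfloor\}$, and let $O$ be a Haar-distributed $k\times k$ orthogonal matrix. Set
$$\Gamma_{2i-1,2j}=-\Gamma_{2j,2i-1}=(1-\eta)O_{ij}\qquad(i,j\le k),$$
with all other entries zero. Then $\|\Gamma\|=1-\eta$, and \eqref{eq:wick} gives
$$\det O\cdot\E_{\mu_\Gamma}\prod_{i\le k}\sigma_i=(1-\eta)^k\ge3/4.$$
The output of a sampler with error at most $1/4$ therefore satisfies $\E\big[\det O\prod_{i\le k}\sigma_i\big]\ge1/4$.

A product with $\Gamma$ reveals one vector $Ov$ and one vector $O^\top v'$. Equivalently, it reveals the values of $O$ at $v$ and at $O^\top v'$. After fewer than $k/2$ products, the revealed values are those of $O$ on a subspace of dimension less than $k$. By induction on the queries and invariance of Haar measure, given the answers and the algorithm's random seed, $O$ is uniform among the orthogonal matrices with these values. This law is invariant under right multiplication by a reflection that fixes the subspace. So $\det O$ is a fair sign independent of the output, and the expectation above is zero. This contradiction proves the lower bound.

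\end{document}
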